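# THE PRICE OF COMPONENT SELECTION BY PENALIZED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

When the components of a regression model are orthogonal, the COSSO discards the inactive ones with high probability, whatever the sizes of the active ones. We determine what it costs to keep this property on other designs. The setting is fixed design regression with Gaussian noise of known variance and $p$ components that are identifiable at the design points. The cost is governed by one number $\Lambda$, the greatest distance a unit vector can travel when components are repeatedly deleted and the rest refitted. On each design, as the permitted probability $\alpha$ of a false inclusion tends to zero, the minimax risk over all penalties not depending on the response, convex or not, is $(2+o(1))\sigma^2\Lambda^2\log(1/\alpha)$. It is attained by a norm that becomes a sum of component norms in the orthogonal case. For convex penalties, a maximal bias of order at least $\sigma\Lambda$ is unavoidable at every fixed $\alpha<1/2$. The number $\Lambda$ can be exponential in $p$ on well-conditioned designs, where componentwise testing pays only a multiple of $\sqrt p$. For each $\delta\in(0,1)$ we construct additive spline models with $O(\log n)$ nearly orthogonal components in which every convex penalty with fixed $\alpha<1/2$ has maximal risk at least $n^{-\delta}$, and every penalty with $\alpha=n^{-1-\delta}$ misses a signal of constant size. In the same models, testing attains the usual nonparametric rate up to a logarithm.

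**1. Introduction.** Suppose that $y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the design points are fixed and the errors are independent $N(0,\sigma^2)$. In a functional ANOVA model,

$$f=\text{constant}+f_1+\cdots+f_p, \tag{1}$$

where each $f_j$ is a main effect or an interaction. One wants to estimate $f$ and to leave out the components that vanish. Lin and Zhang [15] proposed to do both by least squares with a single penalty, the sum of the component norms. Their method, the COSSO, contains the LASSO [22]. They analyzed its selection behavior for a tensor product design. There the components are orthogonal, each is kept or dropped by its own test, and the probability of a false inclusion does not depend on the active components.

Under correlation, sums of norms select correctly only under irrepresentable conditions. See Zhao and Yu [26] and Wainwright [23] for the LASSO, Bach [2] for sums of Hilbert norms, and [10, 13] for other families of convex penalties. Several remedies are known. Nonconvex penalties remove the condition when the nonzero coefficients are large enough [8, 16]. Storlie et al. [20] let the penalty depend on a pilot estimate, and Jia and Rohe [12] change the loss. These results leave the original question open. Given the design, is there *some* penalty for which least squares excludes the inactive components, uniformly over the active ones, and still estimates well?

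The closest negative results answer other questions. Yang [24] and Leeb and Pötscher [14] showed that consistent selection inflates the maximal risk. That effect applies to all estimators and is present in orthogonal designs. Su, Bogdan and Candès [21] studied false inclusions along the LASSO path, and Ji and Jin [11] showed that the LASSO and subset selection can have suboptimal Hamming error. Lower bounds on estimation or prediction error were given by Zhang, Wainwright and Jordan [25] for separable penalties, by Bellec [3] for a given seminorm, and by Celentano and Montanari [6] for convex penalties under proportional asymptotics.

In this paper we answer the question by finding the best penalty and its cost. Section 2 introduces the *path penalty*, shows that it is the smallest convex penalty that respects the componentwise tests, and gives the minimax risk over all penalties in terms of a design constant $\Lambda$. Section 3 gives a dual description of $\Lambda$, from which the lower bounds follow. Section 4 shows that $\Lambda$ is exponentially large for simple autoregressive designs, and that for independent Gaussian covariates its behavior changes at $p\asymp\sqrt n$. Section 5 shows that in additive spline models the loss affects the rate of convergence. Section 6 treats tuning parameters chosen from the data, and Section 7 discusses the scope of the results. Most proofs are in the Appendix.

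**2. Penalties that select.**

2.1. *The model.* We fit the constant in (1) by the sample mean and identify each function with its centered vector of values at the design points. Thus we work with

$$y=f+\sigma Z,\qquad Z\sim N(0,I_n),$$

where $\sigma$ is known. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_n=n^{-1/2}|\cdot|$. Let $\bar\Phi$ be the standard normal tail function, and let $\bar\Phi(z_\alpha)=\alpha$.

The $j$th component lies in a nonzero subspace $F_j\subset R^n$ of dimension at most $k$. For $S\subset\{1,\dots,p\}$, let $V_S=\sum_{j\in S}F_j$, with orthogonal projection $P_S$. We write $V$ and $P$ for the full model, and $V_{-j}$ and $P_{-j}$ for the model without $j$. Put $Q_j=P-P_{-j}$. We assume that the components are identifiable, so that for some $0<\kappa_-\le\kappa_+$,

$$\kappa_-\sum_j|g_j|^2\le\Big|\sum_jg_j\Big|^2\le\kappa_+\sum_j|g_j|^2,\qquad g_j\in F_j. \tag{2}$$

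Put $\kappa=\kappa_+/\kappa_-$. The setting covers full rank linear models and regression splines. It also covers full Sobolev spaces on designs, such as grids, whose replication of covariate values gives (2).

An estimator $\hat f$ with values in $V$ has *level* $\alpha$ at $f$ if

$$\operatorname{pr}_f(\hat f\in V_S)\ge1-\alpha\qquad\text{for every $S$ such that } f\in V_S. \tag{3}$$

If no $f$ is named, (3) is required for all $f\in V$. A *penalized estimator* is a measurable global minimizer of

$$\tfrac12|y-g|^2+J(g),\qquad g\in V. \tag{4}$$

The penalty $J:V\to(-\infty,\infty]$ may depend in any way on the design, $\sigma$ and $\alpha$, but not on $y$. We assume that (4) has a finite, attained minimum for every $y$. A penalty on functions is brought to this form by taking its infimum over functions with given centered values, which preserves convexity.

One of our lower bounds holds for a larger class. Call $\hat f$ *coherent* if, for $y,y'$ outside a Lebesgue null set and for every $S$,

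$$y-y'\in V\cap V_S^\perp\ \text{ and }\ \hat f(y),\hat f(y')\in V_S\quad\Longrightarrow\quad\hat f(y)=\hat f(y'). \tag{5}$$

This is an analogue of the independence of irrelevant alternatives [19]: evidence bearing only on discarded components does not affect the fit.

Every penalized estimator is coherent. Indeed, each minimizer of (4) is a subgradient of the finite convex function $y\mapsto\max_g\{\langle y,g\rangle-|g|^2/2-J(g)\}$, so it is unique for almost every $y$. Under the premise of (5), the criteria for $y$ and $y'$ differ by a constant on $V_S$, so $\hat f(y')$ is also a minimizer for $y$. Forward selection with a fixed entry threshold and selection of the most probable model under any prior are also coherent, if ties are broken in a fixed order and the chosen model is fitted by least squares. In both, comparisons among submodels of $S$ use only $P_Sy$.

Our benchmark is the *testing estimator*

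$$\tilde f=\sum_j(Py)_j\,1\{|Q_jy|>\lambda\}, \tag{6}$$

which keeps the significant components of the full least squares fit. It is not coherent in general.

2.2. *The path penalty.* Fix a norm $\|\cdot\|_j$ on each $F_j$. Replacing $g\in V$ by $P_{-j}g$ deletes component $j$ and refits the others. The refit may revive a component deleted earlier, so the process can continue indefinitely. Charge each deletion the norm of the deleted component, and define

$$J^*(g)=\sup\Big\{\sum_{t=1}^N\|g^{t-1}_{j_t}\|_{j_t}:\ N\ge1,\ j_1,\dots,j_N\in\{1,\dots,p\}\Big\}, \tag{7}$$

where $g^0=g$ and $g^t=P_{-j_t}g^{t-1}$. For the particular norms $\|h\|_j=|Q_jh|$, the sum in (7) is the Euclidean length of the path. In that case we write $L$ for $J^*$, and we set

$$\Lambda=\sup\{L(g):g\in V,\ |g|\le1\}.$$

LEMMA 1. *The function $J^*$ is a norm on $V$, and $\Lambda\le(9\kappa)^{p^2}$. Cyclic deletion of the components outside $S$ converges to $P_Sg$, and*

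$$L(g)\ge|g-P_Sg|+L(P_Sg). \tag{8}$$

The finiteness of $\Lambda$ is known in the theory of products of projections [1, 9, 17]. We include a short proof, which gives a bound free of $n$ and $k$.

THEOREM 1. *Let $J$ be finite and convex on $V$, with $J(0)=0$. The following are equivalent.*

(a) *For all $y$ and $j$, the minimizer of (4) has $\hat f_j=0$ whenever $\langle Q_jy,h\rangle\le\|h\|_j$ for all $h\in F_j$.*

(b) *$J(g)\ge J(P_{-j}g)+\|g_j\|_j$ for all $g$ and $j$.*

*The path penalty $J^*$ has these properties, and every $J$ that has them satisfies $J\ge J^*$.*

The law of $Q_jy$ depends on $f\in V$ only through $f_j$. Thus (a) says that a component is dropped whenever its own test does not reject. The equivalence is a quantitative form of the classical criterion for a proximal map to preserve a convex set [5].

2.3. *Connection to the COSSO and the LASSO.* If the $F_j$ are orthogonal, a deletion leaves the other components unchanged. Then $J^*(g)=\sum_j\|g_j\|_j$ and $\Lambda=\sqrt p$. With $\|\cdot\|_j$ proportional to the Sobolev norm, this is the COSSO penalty, and (a) is the thresholding rule in Section 4 of [15]. So the COSSO penalty is the smallest convex penalty obeying that rule, and (7) is its counterpart for a general design.

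For the LASSO penalty, (b) holds with some choice of norms exactly when the coefficients in the regression of each covariate on all the others have absolute sum less than one. This is an irrepresentable condition. Theorem 1 shows that another norm always repairs its failure. What remains is the cost of the repair.

2.4. *Minimax property of the path penalty.* The upper bound allows an approximation error $b\ge0$, so that it applies to regression splines.

THEOREM 2. *Let $\lambda=b+\sigma\{\sqrt k+\sqrt{2\log(p/\alpha)}\}$, and let $\hat f$ minimize (4) with $J=\lambda L$. If $f\in R^n$ is within distance $b$ of $V_S$, then $\operatorname{pr}_f(\hat f\in V_S)\ge1-\alpha$ and*

$$(E_f|\hat f-f|^2)^{1/2}\le b+\sigma\sqrt{pk}+\lambda\Lambda.$$

*The testing estimator (6) satisfies the same statements with $\sqrt{\kappa p}$ in place of $\Lambda$.*

For example, suppose that $p$ and $\kappa$ are bounded, $k\asymp n^{1/(2\ell+1)}$ and $b^2=O(k)$, as in spline approximation of components with $\ell$ derivatives. Then the path penalty has false inclusion probability at most $e^{-k}$, and $E\|\hat f-f\|_n^2=O(n^{-2\ell/(2\ell+1)})$. No irrepresentable condition is needed.

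Our main theorem says that no penalty improves on the factor $\Lambda$.

THEOREM 3. *Fix a design satisfying (2).*

(i) *If $J$ is convex and its estimator has level $\alpha<1/2$, then*

$$\sup_{f\in V}|E_f\hat f-f|\ge\sigma z_\alpha\Lambda.$$

(ii) *As $\alpha\to0$,*

$$\inf_{\hat f}\ \sup_{f\in V}E_f|\hat f-f|^2=(2+o(1))\,\sigma^2\Lambda^2\log(1/\alpha).$$

*The infimum may be taken over the level $\alpha$ estimators in any one of three classes: convex penalized, penalized, or coherent. Moreover, there are $f_\alpha\in V$ with $|f_\alpha|=(1+o(1))\sigma z_\alpha\Lambda$ such that $\operatorname{pr}_{f_\alpha}(\hat f=0)\to1$, uniformly over coherent estimators of level $\alpha$.*

On well-conditioned designs, the comparison between penalization and testing is therefore the comparison between $\Lambda$ and $\sqrt p$.

**3. A dual formulation.** A *chain* of length $N$ is a sequence $u^0=0,u^1,\dots,u^N$ in $V$, with sets $S_1,\dots,S_N$, such that

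$$u^t=P_{S_t}u^{t-1}+w^t,\qquad w^t\in V\cap V_{S_t}^\perp,\quad|w^t|\le1.$$

Each $u^t$ is close to a submodel, and that submodel cannot distinguish it from $u^{t-1}$. Given a chain and $g\in V$, define the *reverse path* by $g^N=g$ and $g^{t-1}=P_{S_t}g^t$.

LEMMA 2. *For every chain and every $g\in V$,*

$$\langle u^N,g\rangle\le\sum_{t=1}^N|g^t-g^{t-1}|. \tag{9}$$

*The supremum of $|u^N|$ over all chains is $\Lambda$.*

The next lemma shows why long chains prevent selection.

LEMMA 3. *Fix a chain and $\tau\ge0$. Let $\hat f$ be coherent and have level $\alpha$ at $0$ and at the points $\sigma\tau P_{S_t}u^t$. Then, at $f=\sigma\tau u^N$,*

$$\operatorname{pr}_f(\hat f=0)\ge1-(N+1)\bar\Phi(z_\alpha-\tau).$$

PROOF. Put $y^t=\sigma\tau u^t+\sigma Z$, with the same $Z$ for all $t$. By the Neyman–Pearson lemma, an event of probability at most $\alpha$ has probability at most $\bar\Phi(z_\alpha-\tau)$ after the mean moves by at most $\sigma\tau$. Hence, with the stated probability, $\hat f(y^0)=0$ and $\hat f(y^t)\in V_{S_t}$ for every $t$. Almost surely no $y^t$ lies in the exceptional set for (5). Since $0\in V_{S_t}$ and $y^t-y^{t-1}\in V\cap V_{S_t}^\perp$, coherence gives $\hat f(y^t)=0$ by induction on $t$. □

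Lemma 3 is useful when $N$ is small compared with $1/\alpha$. For convex penalties this restriction can be traded for a large signal.

LEMMA 4. *Fix a chain with $u^N\ne0$. Let $\rho>0$ and $g=\rho u^N/|u^N|$. Suppose that $J$ is convex and that its estimator has level $\alpha<1/2$ at $0$ and along the reverse path from $g$. Then*

$$|E_g\hat f-g|\ge\sigma z_\alpha|u^N|-\frac{(N+1)\sigma^2(1+z_\alpha^2)}{2\rho}.$$

Lemmas 3 and 4 do not use (2), and a chain for a subcollection of components is also a chain for the whole collection. The lower bounds therefore apply to models with more components than observations, with $\Lambda$ computed from any identifiable subcollection. The level is then needed only for signals supported on that subcollection.

**4. The special case of linear components.** Let $F_i$ be spanned by a column $X_i$. Regress each column on the later ones:

$$X_j=\sum_{i>j}\phi_{ji}X_i+s_je_j,\qquad s_j>0,$$

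so that $e_1,\dots,e_p$ are orthonormal. Let $\nu_i\in V$ be the unit vector orthogonal to all columns other than $X_i$, with $r_i=\langle\nu_i,e_i\rangle>0$. Then $\langle\nu_i,e_j\rangle=0$ for $j>i$, and

$$\langle\nu_i,e_j\rangle=-r_i\phi_{ji}s_i/s_j,\qquad j<i. \tag{10}$$

Define

$$a_i=1+\sum_{j<i}|\phi_{ji}|\,\frac{s_i}{s_j}\,a_j. \tag{11}$$

Let $C$ be the matrix with entries $|\langle\nu_i,\nu_j\rangle|$ off the diagonal and zeros on it, and let $\theta$ be its spectral norm.

THEOREM 4. *For linear components, $\Lambda^2\ge\sum_ia_i^2$. If $\theta<1$, then $\Lambda^2\le p(1+\theta)/(1-\theta)^2$.*

The absolute values in (11) are the source of the growth. Cancellation among the $\phi_{ji}$ can keep the design well conditioned, but it has no effect on the $a_i$.

COROLLARY 1. *Let the Gram matrix be proportional to the correlation matrix of a stationary causal autoregression with coefficients $\phi_1,\dots,\phi_q$, where $\phi_q\ne0$ and $p>q$. Then $\kappa$ can be taken bounded in $p$. If $q=1$, then $\Lambda^2\le2\kappa^2p$. If $\sum_i|\phi_i|>1$, then*

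$$\Lambda\ge\vartheta^{\,p-2q},$$

*where $\vartheta>1$ solves $\sum_i|\phi_i|\vartheta^{-i}=1$.*

For example, take $(\phi_1,\phi_2)=(1,-1/2)$, $p=60$ and $\alpha=0.05$. Then $\kappa\le50$ and $\vartheta=(1+\sqrt3)/2$. Every convex penalty of this level has bias above $6\times10^7\sigma$ at some signal. The testing estimator has root mean squared error below $300\sigma$ at every signal.

Independent covariates are not exempt.

COROLLARY 2. *Let the $n\times p$ design matrix have independent standard normal entries, with $p\le n/2$. With probability tending to one as $n\to\infty$, $\kappa$ can be taken to be an absolute constant and*

$$\Lambda^2\ge\frac p{64}\,2^{\,p/(7\sqrt n)}.$$

*If $p\le\sqrt n/20$, then also $\Lambda^2\le6p$ with probability tending to one.*

Level and risk are conditional on the design, and the unfavorable signals depend on it. There is thus no conflict with recovery results such as [23], in which the coefficients are fixed before the design is drawn.

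**5. Nearly orthogonal additive models.** Theorem 3 allows signals of any size. We now show that the obstruction persists on a fixed Sobolev ball. For an integer $\ell\ge1$, let $\bar S_\ell$ be the Sobolev space of order $\ell$ on $[0,1]$, restricted to functions with integral zero. As in [15], its squared norm is $\sum_{v<\ell}(\int h^{(v)})^2+\int(h^{(\ell)})^2$. Define

$$\mathcal A=\Big\{\sum_{j=1}^pf_j(x^{(j)}):\ f_j\in\bar S_\ell,\ \sum_j\|f_j\|^2\le1\Big\},$$

and let $F_j$ consist of the centered value vectors of all functions in $\bar S_\ell$.

THEOREM 5. *Fix $\ell\ge1$, $\sigma>0$, $\kappa_0>1$ and $\delta\in(0,1)$. There is a sequence of designs in $[0,1]^p$, with $n\to\infty$, $p=O(\log n)$ and $\kappa\le\kappa_0$, for which the following hold.*

(i) *Fix $\alpha<1/2$. For large $n$, every convex penalized estimator with level $\alpha$ on $\mathcal A$ satisfies*

$$\sup_{f\in\mathcal A}E_f\|\hat f-f\|_n^2\ge n^{-\delta}.$$

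(ii) *There are $f_n\in\mathcal A$ with $\|f_n\|_n=c_0$, where $c_0>0$ depends only on $\ell$, such that $\operatorname{pr}_{f_n}(\hat f=0)\to1$ uniformly over coherent estimators with level $n^{-1-\delta}$ on $\mathcal A$. This includes all penalized estimators of that level.*

(iii) *A testing estimator based on piecewise polynomials has level $\exp(-n^{1/(2\ell+1)})$ on $\mathcal A$, and*

$$\sup_{f\in\mathcal A}E_f\|\tilde f-f\|_n^2=O(n^{-2\ell/(2\ell+1)}\log n).$$

Part (i) covers the COSSO with any fixed weights, combinations of empirical and Sobolev norms, and convex penalties that couple the components. In part (ii), the estimator reports that no covariate has any effect, although the signal-to-noise ratio per observation stays constant.

**6. Data-driven tuning parameters.** A tuning parameter chosen by cross-validation can destroy coherence, so it needs a separate argument. For norm penalties, no rule for choosing it avoids the exponential cost. We return to linear components. Let $\varrho=1-r_p^2$, the squared multiple correlation of $X_p$ with the other columns.

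THEOREM 6. *Let $J$ be any norm on $V$, and let $\hat\lambda(y)\ge0$ be any measurable function. Suppose that the minimizer $\hat f$ of $\frac12|y-g|^2+\hat\lambda(y)J(g)$ has level $\alpha$. Then, for $\alpha<\alpha'<1/2$,*

$$\sup_{f\in V}(E_f|\hat f-f|^2)^{1/2}\ge\sigma\big\{(\alpha'-\alpha)^{1/2}z_{\alpha'}\,\varrho\,a_p-\sqrt p\big\}.$$

For the autoregressions of Corollary 1 with $\sum_i|\phi_i|>1$, the number $\varrho$ is positive and does not depend on $p$. Also $a_p\ge|\phi_q|a_{p-q}\ge|\phi_q|\vartheta^{p-2q}$. The bound is again exponential in $p$.

**7. Discussion.** An irrepresentable condition describes the failure of one penalty. The constant $\Lambda$ describes what remains after the penalty has been chosen as well as possible. With a bounded number of well-conditioned components, the path penalty selects and smooths at the usual rate. With logarithmically many, this can be impossible, although testing still succeeds. By Theorem 3(ii), any method that does better at small levels must violate (5). This gives a reason for two-stage methods such as [20], whose weights retain information from a fit of the full model.

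The results have three limits. First, they concern control of false inclusions that is uniform over the active components, and do not contradict selection consistency at a fixed signal or under a minimum signal condition. Second, for nonconvex penalties we prove the exponential cost only when $\alpha$ is small. Whether it holds at a fixed level such as $0.05$ is open. Third, we give no efficient algorithm for evaluating the path penalty.

## APPENDIX

**Proofs.**

PROOF OF LEMMA 1. For a set $T$ of indices, put $R_T=P-P_{T^c}$. By (2),

$$\kappa_-\sum_{j\in T}|g_j|^2\le|R_Tg|^2\le\kappa_+\sum_{j\in T}|g_j|^2. \tag{A.1}$$

Deleting $j\in T$ leaves $P_{T^c}g$ unchanged, and lowers both $|g|^2$ and $|R_Tg|^2$ by $|Q_jg|^2$.

Let $t=|T|$ and $\delta_t=(9\kappa)^{1-t}$. We claim that a sequence of deletions from $T$ that uses every index lowers $|R_Tg|^2$ by at least $\delta_t|R_Tg|^2$. This is clear for $t=1$. For $t>1$, let $j$ be the index whose first appearance is latest. Let $g'$ be the state just before that appearance, and let $T'=T\setminus\{j\}$. By induction, the decrease is at least $\delta_{t-1}|R_{T'}g|^2+|Q_jg'|^2$. Since $|g-g'|\le2|R_{T'}g|$, (A.1) gives

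$$|R_Tg|^2\le\kappa(|R_{T'}g|^2+|Q_jg|^2)\le\kappa(9|R_{T'}g|^2+2|Q_jg'|^2).$$

The claim follows, and with it the convergence of cyclic deletion.

Next, every path using only indices in $T$ has length at most $\Lambda_t|R_Tg|$, where $\Lambda_1=1$ and $\Lambda_t=2(\Lambda_{t-1}+1)/\delta_t$. To see this, cut the path into successive shortest pieces that use every index, followed by an incomplete piece. By induction, each piece has length at most $\Lambda_{t-1}+1$ times the value of $|R_T\cdot|$ at its start. These values decrease geometrically with ratio at most $(1-\delta_t)^{1/2}\le1-\delta_t/2$. Since $\Lambda_t\le(9\kappa)^t\Lambda_{t-1}$, we get $\Lambda\le(9\kappa)^{p^2}$.

All norms on $F_j$ are equivalent, so $J^*$ is finite. It is a supremum of seminorms and dominates each $\|g_j\|_j$, so it is a norm. Prefixing one deletion to a path gives

$$J^*(g)\ge\|g_j\|_j+J^*(P_{-j}g). \tag{A.2}$$

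Apply this to $L$ along cyclic deletion of the indices outside $S$. The triangle inequality and the continuity of $L$ give (8). □

PROOF OF THEOREM 1. Assume (b) and the premise of (a). The value of (4) at $g$ exceeds its value at $P_{-j}g$ by at least

$$\tfrac12|Q_jg|^2-\langle Q_jy,g_j\rangle+\|g_j\|_j\ge\tfrac12|Q_jg|^2.$$

This is positive when $g_j\ne0$, so (a) holds.

Assume (a). Fix $g$ and $j$, and put $u=P_{-j}g$. Let $v\in V_{-j}$ be a subgradient at $u$ of the restriction of $J$ to $V_{-j}$. Since $Q_j$ is injective on $F_j$, every linear functional on $F_j$ is represented by a vector in the range of $Q_j$. Choose such a vector $w$ with $\langle w,h\rangle\le\|h\|_j$ on $F_j$ and $\langle w,g_j\rangle=\|g_j\|_j$.

For $y=u+v+w$, (a) gives $\hat f\in V_{-j}$. The minimizer of (4) over $V_{-j}$ is $u$, so $\hat f=u$. Hence $v+w\in\partial J(u)$, and

$$J(g)\ge J(u)+\langle v+w,g-u\rangle=J(u)+\|g_j\|_j.$$

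This is (b).

By (A.2), $J^*$ satisfies (b). If $J$ satisfies (b), then cyclic deletion and continuity give $J\ge J(0)=0$. Summing (b) along any path then gives $J\ge J^*$. □

PROOF OF THEOREM 2. For $j\notin S$ we have $|Q_jy|\le b+\sigma|Q_jZ|$, and $Q_j$ has rank at most $k$. By Gaussian concentration, $|Q_jy|\le\lambda$ for all $j\notin S$ with probability at least $1-\alpha$. On this event $\tilde f\in V_S$. Also $\hat f\in V_S$, by Theorem 1 with $\|h\|_j=\lambda|Q_jh|$.

The vector $Py-\hat f$ is a subgradient of the $\lambda\Lambda$-Lipschitz function $\lambda L$ on $V$, so $|Py-\hat f|\le\lambda\Lambda$. By (A.1), each component dropped in (6) has squared norm at most $\lambda^2/\kappa_-$, so $|Py-\tilde f|^2\le\kappa p\lambda^2$. Finally, $(E|Py-f|^2)^{1/2}\le b+\sigma\sqrt{pk}$. □

PROOF OF LEMMA 2. We have $\langle u^t,g^t\rangle=\langle u^{t-1},g^{t-1}\rangle+\langle w^t,g^t-g^{t-1}\rangle$. Summing gives (9). For given sets $S_t$ and given $g$, equality holds when each $w^t$ is the normalized step $g^t-g^{t-1}$, or zero if that step vanishes. By (8), the supremum of the right side of (9) over all sequences of sets is $L(g)$. Thus $L(g)$ is the supremum of $\langle u^N,g\rangle$ over chains. Now take the supremum over $|g|\le1$. □

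PROOF OF LEMMA 4. By rescaling we may assume $\sigma=1$. Write $z=z_\alpha$. The estimator depends only on $Py$, so we work in $V$ and let $Z$ be standard normal there. Replacing $J$ by its lower semicontinuous hull changes neither the minimum nor the minimizer. By [18], $\hat f$ is 1-Lipschitz, and $\psi(y)=\min_g\{|y-g|^2/2+J(g)\}$ is convex with gradient $y-\hat f(y)$. Hence $\Psi(f)=E\psi(f+Z)$ is convex, and

$$\nabla\Psi(f)=f-E_f\hat f.$$

Suppose the level holds at $u\in V_S$, and let $\nu\in V\cap V_S^\perp$ be a unit vector. The function $h(x)=\langle\nu,\hat f(u+x)\rangle$ is 1-Lipschitz, and $\operatorname{pr}\{h(Z)>0\}\le\alpha$. For $t\ge0$, the Neyman–Pearson lemma gives $\operatorname{pr}\{h(t\nu+Z)>0\}\le\bar\Phi(z-t)$.

The Gaussian isoperimetric inequality [4] states that if a set has standard Gaussian measure at least $1-\bar\Phi(a)$, then its closed $s$-neighborhood has measure at least $1-\bar\Phi(a+s)$. Therefore

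$$\operatorname{pr}\{h(t\nu+Z)>s\}\le\bar\Phi(z-t+s),\qquad s\ge0.$$

With $\xi\sim N(0,1)$, integration over $s$ gives $Eh(t\nu+Z)\le E(\xi+t-z)_+$. Consequently

$$\langle\nu,\nabla\Psi(u+t\nu)\rangle\ge t-E(\xi+t-z)_+=z-E(z-t-\xi)_+.$$

Since $\int_0^\infty E(z-t-\xi)_+\,dt\le(1+z^2)/2$, we obtain, for all $d\ge0$,

$$\Psi(u+d\nu)-\Psi(u)\ge zd-(1+z^2)/2. \tag{A.3}$$

Apply (A.3) to the $N$ steps of the reverse path, and to one further step from $g^0$ to $0$ with $S=\varnothing$. By convexity and (9),

$$\rho|\nabla\Psi(g)|\ge\Psi(g)-\Psi(0)\ge z\rho|u^N|-(N+1)(1+z^2)/2.\qquad\square$$

PROOF OF THEOREM 3. For (i), let $\rho\to\infty$ in Lemma 4 and apply Lemma 2.

The three classes in (ii) are nested. Theorem 2 with $b=0$ gives the upper bound for the smallest class. For the lower bound, take chains whose endpoint norms tend to $\Lambda$. Let the chain vary with $\alpha$ so slowly that $(N+1)\bar\Phi(\sqrt{z_\alpha})\to0$. Lemma 3 with $\tau=z_\alpha-\sqrt{z_\alpha}$ gives the signals $f_\alpha$. At $f_\alpha$, every coherent estimator of level $\alpha$ has risk at least $(1-o(1))|f_\alpha|^2$. It remains to note that $z_\alpha^2\sim2\log(1/\alpha)$. □

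The remaining lower bounds use the following construction of chains for linear components.

LEMMA A.1. *Let $I_1,\dots,I_T$ be consecutive blocks of indices, called layers, with union $\{1,\dots,p'\}$, where $p'\le p$. Suppose that $\phi_{ji}=0$ whenever $j<i$ lie in the same layer. Let $m\ge1$ be an integer, and let $h_1,\dots,h_{p'}\ge0$ satisfy*

$$h_i\le\frac{1-(1-r_i^2)^m}{r_i}\,D_i,\qquad D_i=1+\sum_{j<i}|\langle\nu_i,e_j\rangle|h_j. \tag{A.4}$$

*Then every point of the box $\{\sum_{i\le p'}v_ie_i:|v_i|\le h_i\}$ is the endpoint of a chain with*

$$N+2\le2\prod_{l=1}^T(m|I_l|+1),\qquad|P_{S_t}u^t|^2\le\sum_ih_i^2,$$

*in which every $S_t$ contains all indices larger than $p'$.*

PROOF. Coordinates refer to the basis $e_1,\dots,e_p$. We use two kinds of chain step. A *push* of $i$ to $s\in[-1,1]$ replaces $u$ by $u+(s-\langle u,\nu_i\rangle)\nu_i$; its set $S$ omits only $i$. It depends on and changes only coordinate $i$ and the coordinates in lower layers. A *reset* sets the first $j$ coordinates to zero; it is the projection with $S=\{j+1,\dots,p\}$.

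We show by induction on $l$ that, from any state whose first $l$ layers vanish, these layers can be given any values allowed by the box in $N_l$ steps, without changing the other coordinates. Take $N_0=0$.

For $i\in I_l$ and $s\in[-1,1]$, consider the following round. Set each coordinate $j$ in the lower layers to $-s\,\mathrm{sign}\langle\nu_i,e_j\rangle h_j$, push $i$ to $s$, and reset the lower layers. The only net effect is to change coordinate $i$ from $v$ to

$$(1-r_i^2)v+r_isD_i.$$

After $m$ rounds started at $v=0$, this coordinate equals $s$ times the upper bound in (A.4). A suitable $s$ therefore gives any target in $[-h_i,h_i]$, and the intermediate values lie between zero and the target. Do this for each $i\in I_l$, and then set the lower layers to their own targets.

The count is $N_l=m|I_l|(N_{l-1}+2)+N_{l-1}$, so $N_l+2=(m|I_l|+1)(N_{l-1}+2)$. The state before each push and the state after each reset lie in the box. Since $P_{S_t}u^t=P_{S_t}u^{t-1}$, the norm bound follows. □

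PROOF OF THEOREM 4. Apply Lemma A.1 with layers of size one and equality in (A.4). As $m\to\infty$, the $h_i$ converge. By (10) and $r_i\le1$, their limits are at least the $a_i$. Lemma 2 gives the lower bound.

For the upper bound, take a deletion path from a unit vector $g$, and let $d_j$ be the total length of the steps that delete $j$. Each such step reduces $|Q_j\cdot|$ by its length. A step that deletes $i\ne j$ increases $|Q_j\cdot|$ by at most $C_{ji}$ times its length. Hence $d\le v+Cd$ coordinatewise, where $v_j=|\langle\nu_j,g\rangle|$. The Gram matrix $\Gamma$ of the $\nu_j$ has norm at most $1+\theta$, so $|v|^2\le1+\theta$. Thus $|d|\le(1+\theta)^{1/2}/(1-\theta)$, and the path has length at most $\sqrt p\,|d|$. □

PROOF OF COROLLARY 1. The spectral density is bounded above and away from zero, which bounds $\kappa$. The matrix $\Gamma$ is the inverse of the Gram matrix of the columns, rescaled to have unit diagonal. Its eigenvalues therefore lie in $[1/\kappa,\kappa]$. If $q=1$, then $\Gamma$ is tridiagonal, and after changing the signs of some $\nu_i$ we have $C=I-\Gamma$. As $C$ has nonnegative entries, its norm is its largest eigenvalue. So $\theta\le1-1/\kappa$, and Theorem 4 gives the first bound.

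For $j\le p-q$, the regression of $X_j$ on the later columns has coefficients $\phi_1,\dots,\phi_q,0,\dots,0$, and $s_j$ does not depend on $j$. Thus $a_i\ge1$ for all $i$, and $a_i\ge\sum_{v=1}^q|\phi_v|a_{i-v}$ for $q<i\le p-q$. Induction gives $a_i\ge\vartheta^{i-q}$ for $i\le p-q$. □

PROOF OF COROLLARY 2. With probability at least $1-2e^{-x^2/2}$, the singular values of the design lie within $\sqrt p+x$ of $\sqrt n$ [7]. This bounds $\kappa$. If $p\le\sqrt n/20$, take $x^2=\sqrt n/20$. For large $n$, the Gram matrix then has condition number at most $1+10x/\sqrt n$. Hence

$$\theta\le\|\Gamma-I\|_{\mathrm F}\le10x\sqrt{p/n}\le1/2,$$

and Theorem 4 gives $\Lambda^2\le6p$.

For the lower bound, note that $s_i^2$ is chi-squared with at least $n/2$ degrees of freedom. With probability tending to one, $n/4\le s_i^2\le|X_i|^2\le2n$ for all $i$. Given $X_{j+1},\dots,X_p$, the coefficient $\phi_{ji}$ is centered normal with variance at least $|X_i|^{-2}$. For fixed $i$, successive conditioning shows that the standardized coefficients, $j=i-1,\dots,1$, are independent standard normal.

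Divide the indices into consecutive blocks of size $B=\lceil6\sqrt n\rceil$, the last possibly shorter. The absolute values of $B$ independent standard normal variables sum to at least $B/2$, except with probability $e^{-cB}$ for some $c>0$. So, with probability tending to one, for every $i$ outside the first block,

$$\sum_{j\text{ in the preceding block}}|\phi_{ji}|\ge\frac{B}{2\sqrt{2n}}\ge2.$$

By (11), $a_i/s_i\ge2^{l-1}(2n)^{-1/2}$ in block $l$, and so $a_i^2\ge4^{l-1}/8$. At least $p/2$ indices have $l\ge p/(2B)$. Since $B\le7\sqrt n$, Theorem 4 gives the result. □

PROOF OF THEOREM 5. *The design.* Let $\eta=\delta/2$. Choose an integer $q\ge2$ such that $\omega=1/q$ satisfies $\{(1+\omega)/(1-\omega)\}^2\le\kappa_0$. Choose $B$, a power of four, so large that $A=\omega\sqrt B/2$ satisfies

$$2q\le A^\eta,\qquad B+1\le A^{2+\eta}.$$

Let $H$ be the $B\times B$ tensor power of the matrix $\frac12\mathbf 1_4\mathbf 1_4^{\mathrm T}-I_4$. It is symmetric and orthogonal, with entries $\pm B^{-1/2}$. The tensor products of

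$$(1,1,1,1),\quad(1,-1,1,-1),\quad(1,1,-1,-1),\quad(1,-1,-1,1)$$

are $B$ orthogonal sign vectors, each an eigenvector of $H$ with eigenvalue $\pm1$. Let $w$ be uniform on these vectors.

For an integer $T$, which will tend to infinity, let $\xi_1,\dots,\xi_T$ be signs independent of $w$. The first is uniform. The successive ratios are independent of it and of each other, and each equals $1$ on $q+1$ of $2q$ equally likely outcomes. Put

$$W^l=\xi_lH^lw\in\{-1,1\}^B,\qquad l=1,\dots,T.$$

These vectors are defined on $n_0=2B(2q)^{T-1}$ equally likely outcomes. They have mean zero, and $EW^l(W^{l'})^{\mathrm T}=\omega^{|l-l'|}H^{l+l'}$. List their $p=BT$ coordinates in order as $W_1,\dots,W_p$. Their correlation matrix is orthogonally similar to $(\omega^{|l-l'|})\otimes I_B$. Its eigenvalues therefore lie between $\kappa_-=(1-\omega)/(1+\omega)\ge1/3$ and $\kappa_+=1/\kappa_-$.

For large $T$, Bertrand's postulate gives a prime $M$ between $A^Tn_0^{-1/2}$ and $2A^Tn_0^{-1/2}$. Put $n=n_0M^2$. Then

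$$A^T\le\sqrt n\le2A^T,\qquad p=O(\log n),\qquad M\ge cn^{1/2-\eta/4}$$

for a constant $c>0$. In particular $M\ge p$ for large $T$. Let $\zeta,\zeta'$ be independent uniform residues modulo $M$, independent of the $W_j$. Put $U_j=\zeta+j\zeta'\bmod M$, so that the $U_j$ are pairwise independent and uniform on $\{0,\dots,M-1\}$. The design has one row for each of the $n$ equally likely outcomes, with

$$x^{(j)}=\tfrac38(1+W_j)+\frac{U_j}{4M}.$$

The space $F_j$ consists of all centered functions of $(W_j,U_j)$. It is the sum of the line through $W_j$ and the space $G_j$ of such functions with conditional mean zero given $W_j$. The $G_j$ are orthogonal to each other and to $\mathcal W=\mathrm{span}(W_1,\dots,W_p)$. Hence (2) holds with the above constants. Also, each $P_S$ acts on $\mathcal W$ as the projection onto $\mathrm{span}(W_j:j\in S)$. Chains and reverse paths for the linear design $X_j=W_j$ are therefore chains and reverse paths for the additive model.

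Let $\chi$ be a smooth function, odd about $1/2$, equal to $-1$ on $[0,1/4]$ and to $1$ on $[3/4,1]$. Then $\chi\in\bar S_\ell$ and $\chi(x^{(j)})=W_j$. Put $c_0=1/(2\|\chi\|)$ and $\rho=c_0\sqrt n$. Since $|\sum_j\beta_jW_j|^2\ge n|\beta|^2/3$, every vector of $\mathcal W$ with norm at most $\rho$ is represented in $\mathcal A$ by $\sum_j\beta_j\chi(x^{(j)})$.

*The chains.* Take the coordinates of $W^l$ as layer $l$. For $l<T$, the vector

$$W^l-\omega HW^{l+1}=(\xi_l-\omega\xi_{l+1})H^lw$$

is uncorrelated with the later layers and has covariance $(1-\omega^2)I_B$. Thus $|\phi_{ji}|=\omega B^{-1/2}$ when $i$ is in the layer after that of $j$, and $\phi_{ji}=0$ otherwise. For such pairs, $1\le s_i^2/s_j^2\le(1-\omega^2)^{-1}$. By (10) and $|\nu_i|=1$, we get $r_i^2\ge1-\omega^2\ge1/2$, with $r_i=1$ in the first layer.

It follows that (A.4) holds with $m=1$ and $h_i=A^{l-1}$ in layer $l$. Indeed, for $l\ge2$ its upper bound is at least $r_i^2\omega\sqrt B\,A^{l-2}\ge A^{l-1}$. Apply Lemma A.1 to the first $T'\le T$ layers and to a corner of the box. This gives a chain in $\mathcal W$ with

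$$|u^N|\ge A^{T'-1},\qquad N+1\le2A^{(2+\eta)T'},\qquad|P_{S_t}u^t|\le|u^N|. \tag{A.5}$$

*Part* (i). Let $T'$ be the largest integer with $A^{(1+\eta)T'}\le c_1\sqrt n$, where $c_1\le1/2$ is a positive constant. Then $1\le T'\le T$ for large $n$. The reverse path in Lemma 4 stays in the ball of radius $\rho$ in $\mathcal W$, so the level holds along it. By (A.5), the bias at a point of $\mathcal A$ is at least

$$\sigma z_\alpha A^{T'-1}-(c_1/c_0)\sigma^2(1+z_\alpha^2)A^{T'}.$$

For small enough $c_1$, this is at least $\frac12\sigma z_\alpha A^{T'-1}$, which is at least a constant times $n^{1/(2+2\eta)}$. The risk in $\|\cdot\|_n^2$ is therefore at least a constant times $n^{-\eta}$. This exceeds $n^{-\delta}$ for large $n$.

*Part* (ii). Take $T'=T$, $f_n=\rho u^N/|u^N|$ and $\tau=\rho/(\sigma|u^N|)$. Then $\tau\le2c_0A/\sigma$ is bounded. By (A.5), the points at which Lemma 3 needs the level lie in $\mathcal W$ and have norm at most $\rho$. For $\alpha=n^{-1-\delta}$ we have $\bar\Phi(z_\alpha-\tau)=n^{-1-\delta+o(1)}$, while $N+1\le2n^{1+\eta/2}$. Their product tends to zero.

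*Part* (iii). Let $K=\lceil n^{1/(2\ell+1)}\rceil$. Since $1/2-\eta/4>1/3$, we have $M\ge K$ for large $n$. Replace each $F_j$ by its subspace of centered piecewise polynomials of degree less than $\ell$ on $K$ equal intervals. Then $k\le\ell K$, and (2) still holds.

On one interval $I$, Taylor's formula approximates $f_j$ with squared uniform error at most $K^{1-2\ell}\int_I(f_j^{(\ell)})^2$. The interval contains at most $4M/K+1$ covariate values, each carrying a fraction $1/(2M)$ of the rows. So it carries a fraction at most $3/K$. The squared error in $\|\cdot\|_n$ is thus at most $3K^{-2\ell}\|f_j\|^2$, and centering does not increase it.

By (2), a member of $\mathcal A$ supported on $S$ is within distance $b$ of the new space $V_S$, where $b^2=9nK^{-2\ell}\le9K$. Apply Theorem 2 to $\tilde f$ with $\alpha=e^{-K}$. Then $\lambda^2=O(K)$, and the risk in $\|\cdot\|_n^2$ is $O(pK/n)$. □

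PROOF OF THEOREM 6. We may assume $\varrho>0$. Suppose that $R>0$ satisfies

$$\sup_{f\in V}\operatorname{pr}_f(|Py-\hat f|>R)<\alpha'-\alpha. \tag{A.6}$$

We show that $R\ge\sigma z_{\alpha'}\varrho a_p$. The theorem then follows from Markov's inequality and $E|Py-f|^2=\sigma^2p$. Put $\gamma=\sigma z_{\alpha'}/R$.

Let $0\ne u\in V_S$, and let $\nu\in V\cap V_S^\perp$ be a unit vector. By (3) and (A.6), there is a constant $c$ such that, for every $t>0$, some realization $y=tu+\sigma Z$ satisfies

$$\hat f\in V_S,\qquad|Py-\hat f|\le R,\qquad\langle Z,\nu\rangle\ge z_{\alpha'},\qquad|Z|\le c.$$

For this realization $\langle Py-\hat f,\nu\rangle\ge\sigma z_{\alpha'}>0$, so $\hat\lambda>0$. The vector $v_t=(Py-\hat f)/\hat\lambda$ belongs to $\partial J(\hat f)=\partial J(\hat f/t)$, and $\langle v_t,\nu\rangle\ge\gamma|v_t|$.

As $t\to\infty$, we have $\hat f/t\to u$, and the $v_t$ stay in the dual unit ball. Any limit point $v$ belongs to $\partial J(u)$ and satisfies $\langle v,\nu\rangle\ge\gamma|v|\ge\gamma J(u)/|u|$. Hence, whenever $P_Sg\ne0$,

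$$J(g)-J(P_Sg)\ge\gamma\,|g-P_Sg|\,\frac{J(P_Sg)}{|P_Sg|}. \tag{A.7}$$

We apply (A.7) along a path from $e_p$ to $\varrho e_p$. First delete $p$. This step has length $r_p$ and leads to $g=e_p-r_p\nu_p$, whose last coordinate is $\varrho$. Next follow the reverse path from $g$ for a chain from Lemma A.1, with $p'=p-1$, layers of size one and equality in (A.4). All its sets contain $p$, so the last coordinate is preserved. Finally project onto the line through $X_p$, which gives $\varrho e_p$.

Choose the endpoint of the chain to be the corner of the box that maximizes $\langle u^N,g\rangle$, and let $m\to\infty$. By (9) and (10), the lower limit of the total lengths is at least

$$r_p+r_p\sum_{j<p}|\langle\nu_p,e_j\rangle|a_j\ge r_p^2a_p=(1-\varrho)a_p.$$

Every point of such a path is nonzero and has Euclidean norm at most one. By (A.7), $J$ is nonincreasing along the path, so it is everywhere at least $\varrho J(e_p)$. Summing (A.7) over the steps gives

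$$(1-\varrho)J(e_p)\ge\gamma\,(1-\varrho)a_p\,\varrho J(e_p).$$

Thus $\gamma\varrho a_p\le1$, as required. □

## REFERENCES

[1] AHARONI, R., DUCHET, P. and WAJNRYB, B. (1984). Successive projections on hyperplanes. *J. Math. Anal. Appl.* **103** 134–138.

[2] BACH, F. R. (2008). Consistency of the group lasso and multiple kernel learning. *J. Mach. Learn. Res.* **9** 1179–1225.

[3] BELLEC, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[4] BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

[5] BRÉZIS, H. (1973). *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert.* North-Holland, Amsterdam.

[6] CELENTANO, M. and MONTANARI, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50** 170–196.

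[7] DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

[8] FAN, J. and LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96** 1348–1360.

[9] GÜNTÜRK, C. S. and THAO, N. T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv preprint.

[10] HEJNÝ, I., WALLIN, J., BOGDAN, M. and KOS, M. (2024). Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.

[11] JI, P. and JIN, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40** 73–103.

[12] JIA, J. and ROHE, K. (2015). Preconditioning the Lasso for sign consistency. *Electron. J. Stat.* **9** 1150–1172.

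[13] LEE, J. D., SUN, Y. and TAYLOR, J. E. (2015). On model selection consistency of regularized M-estimators. *Electron. J. Stat.* **9** 608–642.

[14] LEEB, H. and PÖTSCHER, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142** 201–211.

[15] LIN, Y. and ZHANG, H. H. (2006). Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist.* **34** 2272–2297.

[16] LOH, P.-L. and WAINWRIGHT, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.* **45** 2455–2482.

[17] MESHULAM, R. (1996). On products of contractions. *Discrete Math.* **154** 307–310.

[18] MOREAU, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93** 273–299.

[19] NASH, J. F. (1950). The bargaining problem. *Econometrica* **18** 155–162.

[20] STORLIE, C. B., BONDELL, H. D., REICH, B. J. and ZHANG, H. H. (2011). Surface estimation, variable selection, and the nonparametric oracle property. *Statist. Sinica* **21** 679–705.

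[21] SU, W., BOGDAN, M. and CANDÈS, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* **45** 2133–2150.

[22] TIBSHIRANI, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58** 267–288.

[23] WAINWRIGHT, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55** 2183–2202.

[24] YANG, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92** 937–950.

[25] ZHANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11** 752–799.

[26] ZHAO, P. and YU, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7** 2541–2563.
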